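\documentclass[11pt]{article}
\usepackage[margin=2.6cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\QQ}{\mathbb{Q}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\eps}{\varepsilon}
\newcommand{\TV}{\mathrm{TV}}
\newcommand{\K}{\mathcal{K}}

\begin{document}

\title{Noisy thresholds in connected populations: dense integrate-and-fire networks are asymptotically escape-rate networks}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We ask whether diffusive noise can be replaced by escape noise in a finite recurrent network without changing the joint law of all its spike trains. We consider $N$ leaky integrate-and-fire neurons with independent white noises. Each receives excitatory or inhibitory pulses of size $O(1/K)$ from at most $K$ neurons, after a common positive delay. We construct an explicit escape-rate network of age-dependent Hawkes type. Its hazard is the product of the mean-field hazard, a function of a linear filter of the inputs, and a universal factor due to the most recent pulse; an excitatory pulse may also trigger a spike at once. On a fixed time interval, the total variation distance between the complete rasters of the two networks is at most $C(\log N)^p\sqrt N/K$. The total coupling need not be small. Two converses are proved. With all-to-all coupling, the raster is asymptotically singular with respect to the mean-field model and to Hawkes networks with smooth kernels. For our escape-rate network, the threshold $K\approx\sqrt N$ is optimal up to logarithms.
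\end{abstract}

\section{Introduction}

The variability of spike trains can enter a model in two places. In the noisy leaky integrate-and-fire (NLIF) model, the membrane potential diffuses and the threshold is sharp. In an escape-rate model, the cell fires at random, with a hazard prescribed by its past \cite{GK}. The first description is closer to the biophysics and leads to a Fokker-Planck (FP) equation. The second leads to an age-structured (AS) equation and has an explicit likelihood. Its network versions, Hawkes processes and generalized linear models, are the ones commonly fitted to recordings \cite{Pillow}. It is therefore important to know whether the choice between the two can be seen in the spikes.

For a single cell, approximate hazards were proposed by Plesser and Gerstner \cite{PG}, and later in \cite{CG,Sch}. Dumont, Henry and Tarniceriu \cite{DHT} gave an exact link: with the hazard of the first passage problem, an integral transform sends solutions of the AS system to solutions of the FP equation. They left the case of interconnected neurons open. After treating time-dependent stimuli, they again singled out the comparison of the two formalisms for networks as the next question \cite{DHT2}.

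For networks, the rigorous results that we know of treat each formalism separately. Mean-field limits are proved for NLIF networks in \cite{DIRT,IT,HPRS} and for age-dependent Hawkes processes in \cite{Che}. The two classes have been related through linear response, which matches their covariances approximately \cite{LDL,Trou,Per,Gry}. Closer to our construction, Ladenbauer et al.\ \cite{Lad} fit couplings by expanding the interspike interval density to first order in a synaptic perturbation. It is also known that the response of an NLIF neuron decays like the inverse square root of the frequency \cite{BCFA}, and that an excitatory pulse causes an instantaneous response, quadratic in its size \cite{Hel}. None of these works compares the laws of the spike trains.

In this paper we make that comparison in total variation, for all neurons at once and with exact spike times. We consider pulse synapses with a common positive delay, in-degree at most $K$, weights $O(1/K)$ and a fixed time horizon. Theorem \ref{main} shows that the NLIF network is within $C(\log N)^p\sqrt N/K$ of an explicit escape-rate network. To our knowledge, this is the first asymptotic equivalence between a network with diffusive noise and a network of Hawkes type.

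A mean-field limit cannot give such a statement. Each hazard differs from its mean-field value by about $K^{-1/2}$, and these deviations are visible when $N$ neurons are observed together. They must be reproduced up to an error of order $1/K$. Moreover, linear response fails during a time of order $K^{-2}$ after each pulse, and these short windows contain of the order of $N/K$ spikes. Theorem \ref{lower} shows that the singular response to single pulses cannot be dispensed with, and that our model fails when $K\ll\sqrt N$.

We introduce the network in Section \ref{s:net} and its exact hazard in Section \ref{s:fpt}. The noisy threshold network is built in Section \ref{s:esc}. Section \ref{s:link} contains the main theorem and its proof, and Section \ref{s:low} the converses. Table \ref{tab} collects the notation.

\begin{table}[h]
\centering
\begin{tabular}{|c||l|}
\hline
\bf Notation & \bf Interpretation\\
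\hline
$N$, $K$ & Number of neurons, bound on the in-degree\\
$J_{ij}$, $D$ & Synaptic weights, delay\\
$M_i(t)$, $\hat t_i$ & Spike count, time of the last spike\\
$s_k$, $z_k$ & Arrival times and sizes of the pulses received by a neuron\\
$q$, $f$, $P$ & Killed density, first passage density, survivor function\\
$\lambda$, $\varpi$ & Hazard, probability that a pulse triggers a spike\\
$S_i$, $r_i$ & Mean-field hazard and firing rate\\
$Z_i$, $h_i$ & Fluctuation of the recurrent input, response kernel\\
$\PP$, $\QQ$ & Raster laws of the NLIF and noisy threshold networks\\
\hline
\end{tabular}
\caption{Main notation.}\label{tab}
\end{table}

\section{The noisy leaky integrate-and-fire network}\label{s:net}

Fix a noise intensity $\sigma>0$, a reset potential $v_r<1$, a delay $D>0$ and a horizon $T$. Let $M_j(t)$ be the number of spikes of neuron $j$ in $(0,t]$, with $M_j(t)=0$ for $t\le0$. For $1\le i\le N$,
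\begin{equation}\label{net}
\left\{\begin{array}{l}
\mathrm{d}v_i=(I_i(t)-v_i)\dd t+\sigma\xi_i(t)\dd t+\sum_jJ_{ij}\dd M_j(t-D),\\[2pt]
\text{if } v_i\ge1,\text{ neuron $i$ fires and $v_i$ is set to } v_r .
\end{array}\right.
\end{equation}
The $\xi_i$ are independent standard white noises, and the stimuli $I_i$ are bounded measurable functions on $[-T,T]$. A \emph{pulse} reaches neuron $i$ at time $s$ if some $j$ with $J_{ij}\ne0$ fired at $s-D$. Its size is the total jump $\sum_jJ_{ij}\Delta M_j(s-D)$.

Each neuron has a given initial age $a_i\in[0,T]$. The initial potentials are independent, and $v_i(0)$ has the law of a neuron reset at time $-a_i$, driven by $I_i$, and conditioned not to have fired since. This is the compatibility condition of \cite{DHT}. For $a_i=0$ it means $v_i(0)=v_r$.

The \emph{raster} is the family $(M_i(t))_{i\le N,\,t\le T}$, and $\PP$ is its law. We write $\hat t_i(t)$ for the last spike of neuron $i$ strictly before $t$, starting from $-a_i$.

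\section{The first passage time and the exact hazard}\label{s:fpt}

Consider one neuron, reset at time $\hat t$. Suppose that it receives a deterministic input measure $\mathcal I$, made of a bounded density and finitely many pulses. Put
\[
d=1-v_r,\qquad \theta(a)=\tfrac{\sigma^2}{2}(e^{2a}-1),\qquad X_{\theta(a)}=e^a\big(1-v(\hat t+a)\big).
\]
Until the next spike,
\begin{equation}\label{clock}
X_t=d+B_t-A(t),\qquad A(\theta(a))=\int_{(0,a]}e^{a'}\big(\mathcal I(\hat t+\mathrm{d}a')-\mathrm{d}a'\big),
\end{equation}
where $B$ is a standard Brownian motion. We call the time variable of $X$ the \emph{Brownian clock}. It ranges over a bounded interval, on which the change of time is bi-Lipschitz. The function $A$ is Lipschitz apart from jumps $z_k$ at times $s_k$.

Let $\tau$ be the first time at which $X\le0$. Let $P(t)$ be the probability of $\{\tau>t\}$, and $q(t,\cdot)$ the density of $X_t$ on this event. The law of $\tau$ has a density $f$ and atoms at the positive jumps. Its hazard consists of
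\begin{equation}\label{haz}
\lambda(t)=\frac{f(t)}{P(t)},\qquad \varpi(s_k)=\frac1{P(s_k-)}\int_0^{z_k^+}q(s_k-,y)\dd y,\qquad z^+=\max(z,0).
\end{equation}
To return to the original time, $\lambda$ is multiplied by $\theta'(a)$.

Let $\varphi_u$ be the centred Gaussian density of variance $u$, and set
\[
\psi_u=\psi^0_u=-\varphi_u',\qquad \psi_u^y(a)=\frac{\varphi_u(a-y)-\varphi_u(a+y)}{2y}.
\]
The function $\psi^y_u$ is odd, and it is the average of $\psi_u$ over $[a-y,a+y]$. Hence
\begin{equation}\label{ker}
|\partial_a^k\psi^y_u(a)|\le C_ku^{-1-k/2},\qquad|\psi_u^y(a)|\le C|a|u^{-3/2}.
\end{equation}

\begin{lemma}\label{drift}
Let $A$ be Lipschitz on $[0,u]$ with $A(0)=0$, and start $X$ from $y>0$. The killed density at $(u,y')$ is $2y'\psi_u^{y'}(y)e^{\vartheta}$, and the first passage density at $u$ is $\psi_u(y)e^{\vartheta}$. In each case $|\vartheta|\le C(y+y'+\sqrt u)$, with $y'=0$ in the second. The constant depends only on the Lipschitz constant and on an upper bound for $u$.
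\end{lemma}

\begin{proof}
By Girsanov's theorem, $e^\vartheta=\EE\exp(-\int A'\dd Y-\frac12\int A'^2)$, where $Y$ is a three-dimensional Bessel bridge from $y$ to $y'$. Write $Y=|\mathbf b|$, where $\mathbf b$ is a Brownian bridge in $\mathbb R^3$ given its endpoints. Then
\[
\mathrm{d}Y=\mathrm{d}B'+\frac{\mathrm{d}s}{Y}+\frac{\mathbf b_s}{|\mathbf b_s|}\cdot\frac{\mathbf b_u-\mathbf b_s}{u-s}\dd s
\]
for a Brownian motion $B'$. The last term has total variation at most $y+y'+\sqrt u\,G$, where $G$ has a universal law with Gaussian tails. Integrating the equation shows that $\int\mathrm{d}s/Y$ exceeds this bound by at most $y'+|B'_u|$. Thus $|\int A'\dd Y|\le C(y+y'+\sqrt u\,G')$, where $G'$ has uniformly Gaussian tails. This gives the upper bound, and Jensen's inequality gives the lower one.
\end{proof}

In particular, $\lambda$ is bounded as long as no pulse has arrived since the reset. The next identity is a variant of the classical Volterra equation for first passage densities; see \cite{Pes}. We put $f(t,y)=q(t,y)/(2y)$ for $y>0$, and $f(t,0)=f(t)$.

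\begin{lemma}\label{volt}
If $t$ is not a jump time of $A$ and $y\ge0$, then
\begin{equation}\label{V}
f(t,y)=\psi_t^y(d-A(t))+\EE\big[\psi^y_{t-\tau}\big(A(t)-A(\tau)-X_\tau\big);\,\tau<t\big].
\end{equation}
\end{lemma}

\begin{proof}
Set $q=0$ on negative arguments. The strong Markov property gives
\[
\varphi_t(y-d+A(t))=q(t,y)+\EE\big[\varphi_{t-\tau}(y-X_\tau+A(t)-A(\tau));\,\tau<t\big].
\]
Subtracting this identity at $y$ and at $-y$ proves \eqref{V} for $y>0$.

By Lemma \ref{drift}, applied from the last jump, $f(s,y)$ is bounded for $s$ near $t$. So \eqref{ker} allows us to let $y\to0$ on the right of \eqref{V}. By the same lemma on $[t-u,t]$, both $f(t)$ and $f(t,0+)$ lie between the two numbers $\int q(t-u,y)\psi_u(y)e^{\pm C(y+\sqrt u)}\dd y$. Their difference tends to zero with $u$.
\end{proof}

An \emph{escape-rate network} is a non-explosive law on rasters, specified by predictable functions $\lambda_i\ge0$ and $0\le\varpi_i<1$ as follows. Between pulses, neuron $i$ fires with intensity $\lambda_i(t)$. At a time $s$ when pulses arrive, the neurons that receive one fire independently, with probabilities $\varpi_i(s)$. We write $\Lambda_i(\mathrm{d}t)=\lambda_i\dd t+\sum_s\varpi_i(s)\delta_s$ for the compensator of $M_i$.

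\begin{proposition}\label{exact}
Given the raster up to time $t$, the potentials in \eqref{net} are independent. Each has the law given by $q/P$, computed with the input received since its last spike. Consequently, $\PP$ is the escape-rate network with hazards \eqref{haz}.
\end{proposition}

\begin{proof}
We argue by induction on the intervals $(kD,(k+1)D]$. Given the raster up to $kD$, the inputs on this interval are known. The neurons are therefore independent Markov processes with deterministic inputs. Conditioning each on its own spike train preserves independence. The Markov property at its last spike, or at $kD$, identifies its conditional law and its hazard.
\end{proof}

This elementary statement extends the kernel of \cite{DHT,DHT2} to finite networks. It is not yet a usable model, because $\lambda_i$ requires the solution of a first passage problem for every realization of the input.

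\section{The noisy threshold network}\label{s:esc}

We first define the mean-field AS system. Let $S_i(t|\hat t)$ be the hazard of a neuron reset at $\hat t$ and driven by a deterministic input $\mu_i$. We require
\begin{equation}\label{AS}
\left\{\begin{array}{l}
\partial_tn_i+\partial_an_i+S_i(t|t-a)\,n_i=0,\qquad n_i(0,\cdot)=\delta_{a_i},\\[2pt]
n_i(t,0)=r_i(t)=\int S_i(t|t-a)\,n_i(t,\mathrm{d}a),\\[2pt]
\mu_i=I_i+\rho_i,\qquad\rho_i(t)=\sum_jJ_{ij}\,r_j(t-D),
\end{array}\right.
\end{equation}
with $r_j=0$ at negative times. This system is solved one delay interval at a time. By \cite{DHT2}, the $r_i$ are also the firing rates of the corresponding FP equations. Our standing assumption is the following.

\medskip\noindent
\textbf{(A)} Each row of $J$ has at most $K$ nonzero entries, where $1\le K\le N$. Moreover $|J_{ij}|\le b/K$, $|I_i|\le b$, and $|\rho_i|\le b$ on $[0,T]$.
\medskip

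For fixed $D$, the bound on $\rho_i$ follows from the others after enlarging $b$, by Lemma \ref{drift} and induction over the delay intervals. We include it to obtain constants that do not depend on $D$.

The fluctuation of the recurrent input is
\[
Z_i(t)=\sum_jJ_{ij}M_j(t-D)-\int_0^t\rho_i(s)\dd s,
\]
with $Z_i=0$ at negative times.

Fix $i$ and $\hat t$, and pass to the Brownian clock. Then $A=A_0+Z$, where $A_0$ comes from $\mu_i$ and $Z(\theta(a))=\int_{(0,a]}e^{a'}\dd Z_i(\hat t+a')$. The index $0$ will denote quantities associated with $A_0$. Define
\[
\K g(t)=\int_0^t\psi_{t-s}\big(A_0(t)-A_0(s)\big)g(s)\dd s .
\]
By \eqref{ker}, the kernel of $\K$ is at most $C(t-s)^{-1/2}$ in absolute value, and so is its resolvent kernel. For $t>s$, let $\kappa(t,s)$ solve the linear equation
\begin{equation}\label{kappa}
\kappa(t,s)=-\psi_t'(d-A_0(t))+\int_0^s\psi'_{t-u}\big(A_0(t)-A_0(u)\big)f_0(u)\dd u+\K[\kappa(\cdot,s)](t),
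\end{equation}
with $\kappa(t,s)=0$ for $t\le s$. This is the linearization of \eqref{V} with respect to a pulse at time $s$. The corresponding relative response of the hazard is
\begin{equation}\label{h}
h(t,s)=\frac{\kappa(t,s)}{f_0(t)}+\frac1{P_0(t)}\int_s^t\kappa(u,s)\dd u .
\end{equation}
In the original time we set $h_i(t,s|\hat t)=e^{s-\hat t}\,h(\theta(t-\hat t),\theta(s-\hat t))$. The functions $S_i$ and $h_i$ are deterministic and are computed once, from \eqref{AS}.

Finally, with $c_0=\sqrt{2/\pi}$, let
\[
\Psi(x)=\begin{cases}1+c_0x,&x\ge0,\\ \operatorname{erfc}(|x|/\sqrt2),&x<0,\end{cases}
\qquad g(u)=\min\big(2,\max(\tfrac12,e^u)\big).
\]
Let $s_*$ and $z_*$ be the time and size of the last pulse received by neuron $i$ in $(\hat t_i,t)$. The \emph{noisy threshold network} $\QQ$ is the escape-rate network with
\begin{equation}\label{model}
\left\{\begin{array}{l}
\displaystyle\tilde\lambda_i(t)=S_i(t|\hat t_i)\;\Psi\Big(\frac{z_*}{\sqrt{\theta(t-s_*)}}\Big)\;g\Big(\int_{(\hat t_i,t)\setminus\{s_*\}}h_i(t,s|\hat t_i)\dd Z_i(s)\Big),\\[12pt]
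\displaystyle\tilde\varpi_i(s)=\min\Big(\frac12,\;S_i(s|\hat t_i)\,\frac{(z^+)^2}{\sigma^2}\Big)\quad\text{for a pulse of size $z$ at time $s$.}
\end{array}\right.
\end{equation}
If no pulse has arrived since $\hat t_i$, the factor $\Psi$ is $1$ and no point is removed from the integral. In that case $\tilde\lambda_i$ is bounded, so there is no explosion.

The model contains no membrane potential. Apart from the treatment of the last pulse, it is an age-dependent Hawkes process.

\section{A link between the two networks}\label{s:link}

We write $\|\PP-\QQ\|_\TV=\sup_E|\PP(E)-\QQ(E)|$.

\begin{theorem}\label{main}
There are constants $C$ and $p$, depending only on $b,\sigma,v_r,T$, such that for every $N\ge2$, every $D>0$ and every network satisfying {\rm(A)},
\[
\|\PP-\QQ\|_\TV\le C(\log N)^p\,\frac{\sqrt N}{K}.
\]
\end{theorem}

\begin{remark}
When $K$ is proportional to $N$, the bound is $N^{-1/2}$ up to logarithms. No symmetry of $J$, stationarity, stability or smallness of $b$ is assumed.
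\end{remark}

\begin{remark}
The bound is uniform over the weights and stimuli allowed by (A). Hence any test or estimator based on the raster, with a loss in $[0,1]$, has the same risk in both models up to this error. When $K/(\sqrt N(\log N)^p)\to\infty$, the two statistical experiments indexed by $(J,I)$ are asymptotically equivalent in the sense of Le Cam.
\end{remark}

We first reduce the theorem to a comparison of hazards. We then expand the hazard of one neuron under a deterministic regular input, and show that the inputs produced by the network are regular.

\paragraph{Conventions.} We may assume that $N$ is large and $K\ge\sqrt N$. Put
\[
L=\log N,\qquad\eta=1/K,\qquad\eps=\sqrt\eta,\qquad\Gamma=L^\beta,
\]
where $\beta$ will be fixed in Section \ref{s:reg}. Constants $C,c$ depend only on $b,\sigma,v_r,T$. The notations $Y\lesssim Y'$ and $Y=O(Y')$ mean $|Y|\le CL^pY'$ for some $p$. Here $C$ and $p$ may depend on $\beta$ unless we say otherwise.

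\subsection{Comparing two escape-rate networks}

For networks $\PP,\PP'$ with hazards $(\lambda,\varpi)$ and $(\lambda',\varpi')$, define on each raster
\[
H=\frac12\sum_i\int_0^T\big(\sqrt{\lambda_i}-\sqrt{\lambda_i'}\big)^2\dd t-\sum_i\sum_s\log\Big(\sqrt{\varpi_i\varpi_i'}+\sqrt{(1-\varpi_i)(1-\varpi_i')}\Big)(s).
\]
Each pulse contributes at least $\frac12(\sqrt\varpi-\sqrt{\varpi'})^2$. It contributes at most $C(\sqrt\varpi-\sqrt{\varpi'})^2$ if $\varpi,\varpi'\le\frac12$. The following is a form of the Hellinger process bounds of \cite{KLS}.

\begin{lemma}\label{hell}
For $\alpha>0$ we have $\|\PP-\PP'\|_\TV\ge\PP(H\ge\alpha)-e^{-\alpha}$. If both intensities are bounded whenever no pulse has arrived since the neuron's last spike, then also
\[
\|\PP-\PP'\|_\TV\le\PP(H>\alpha)+\sqrt{2\alpha}.
\]
\end{lemma}

\begin{proof}
The likelihood $\mathcal L$ of a raster is a product of three kinds of factors: $\exp(-\sum_i\int\lambda_i)$, a factor $\lambda_i$ for each spike between pulses, and a factor $\varpi_i$ or $1-\varpi_i$ for each pulse. Hence $\sqrt{\mathcal L\mathcal L'}=e^{-H}\mathcal L''$. Here $\mathcal L''$ is the likelihood of the network with intensities $\sqrt{\lambda_i\lambda_i'}$ and the normalized geometric means of the Bernoulli laws. Its total mass is at most one. So $\int\min(\mathcal L,\mathcal L')\le\PP(H<\alpha)+e^{-\alpha}$, which is the first claim.

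For the second, let $\PP^\alpha$ use $(\lambda',\varpi')$ as long as the running value of $H$, current pulses included, is at most $\alpha$. Afterwards let it use $(\lambda,\varpi)$. This rule is predictable. By the boundedness assumption, neither $\PP^\alpha$ nor its geometric mean with $\PP$ explodes. The functional $H$ of the pair $(\PP,\PP^\alpha)$ never exceeds $\alpha$, so $\int\sqrt{\mathcal L\mathcal L^\alpha}\ge e^{-\alpha}$ and $\|\PP-\PP^\alpha\|_\TV\le\sqrt{2\alpha}$. Finally, $\mathcal L^\alpha=\mathcal L'$ on $\{H\le\alpha\}$.
\end{proof}

\subsection{One neuron under a regular input}\label{s:one}

In this subsection we use the Brownian clock, and $S=f_0/P_0$. The function $A_0$ is $C$-Lipschitz, and so is $Z$ between pulses. At negative times we set $A_0=Z=f_0=0$. We call $Z$ \emph{regular} if
\begin{equation}\label{reg}
|Z(t)-Z(s)|\le C\Gamma\big(\sqrt{\eta|t-s|}+\eta\big)
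\end{equation}
for all $s,t$, and every interval of length $\eta$ contains at most $CL^2$ pulses. In particular, $|z_k|\le\eta_1:=C\Gamma\eta$, and we take $\eta_1\ge\eta$.

Let $\delta(t)$ and $\delta_2(t)$ be the times elapsed since the last and the last but one pulse strictly before $t$. Both are capped at $\eta$, and equal $\eta$ if there is no such pulse. Put
\[
w=\eta/\sqrt\delta,\qquad w_2=\eta/\sqrt{\delta_2},\qquad\text{so that}\quad\eps\le w_2\le w .
\]
Summing over pulses gives, for every interval $\mathcal J$,
\begin{equation}\label{w1}
\int_{\mathcal J}w\lesssim\eps|\mathcal J|+\eta\sqrt{|\mathcal J|},\qquad\int_{\mathcal J}\min(w,w^2)\lesssim\eta|\mathcal J|+\eta^2 .
\end{equation}
We also have
\begin{equation}\label{w2}
\int_0^t\frac{w(s)}{\sqrt{t-s}}\dd s\lesssim\eps,\qquad\int_0^t\frac{\min(w,w^2)(s)}{\sqrt{t-s}}\dd s\lesssim\eta+\eta w(t)\quad\text{if }\delta(t)\ge\eta^2 .
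\end{equation}
For the first bound, each pulse within $2\eta$ of $t$ contributes at most $\pi\eta$, and we use \eqref{w1} on dyadic ranges of $t-s\ge\eta$. For the second, $w(s)\le\sqrt2\,w(t)$ when $t-s\le\delta(t)/2$, and we use \eqref{w1} on the remaining dyadic ranges. These four bounds do not depend on $\beta$.

The density $f_0$ is very small at small ages, so we measure errors against
\[
W(t)=\psi_{\max(t,t_0)}(d),\qquad t_0=\frac{d^2}{100L}.
\]
We have $cN^{-50}\le W\le C$, $W(t_0)\lesssim N^{-50}$, and $W(s)\le CW(t)$ for $s\le t$. Lemma \ref{drift} gives $P_0\ge c$ and $f_0\le CW$, and also $f_0\ge cW$ for $t\ge t_0$. Directly from the formula for $\psi$,
\begin{equation}\label{src}
|\psi_t^{(k)}(a)|\lesssim W(t)\qquad\text{for }k\le3,\quad|a-d|\le C(t+1/L).
\end{equation}
When Lemma \ref{drift} is used over a time $u\le L^{-4}$ to reach $y'\le1/(4L)$, the starting points $y>1/(2L)$ contribute at most $\sqrt u\,N^{-100}$ to $f(\cdot,y')$. We discard them without further mention.

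The reference solution satisfies
\begin{equation}\label{ref}
|f_0(t,y)-f_0(t)|\lesssim W(t)\,y\quad(y\le1/L),\qquad|f_0(t)-f_0(s)|\lesssim W(t)\sqrt{t-s}\quad(s\le t).
\end{equation}
The first bound follows from \eqref{V}, \eqref{src} and $|\psi^y_u(a)-\psi_u(a)|\le C|a|u^{-3/2}\min(1,y^2/u)$. The second is trivial for $t-s\ge L^{-4}$. Otherwise it follows from the first, Lemma \ref{drift} on $[s,t]$, and the elementary relations
\begin{equation}\label{mom}
\int_0^\infty2y\,\psi^{y'}_u(y)\dd y=1,\qquad\int_0^\infty\psi_u^{y'}(y)\dd y\le\frac C{\sqrt u},\qquad\int_0^\infty y^2\psi_u^{y'}(y)\dd y\le C(y'+\sqrt u).
\end{equation}

Below, $\Delta A=A(t)-A(s)$, and similarly for other functions, and $u=t-s$.

\begin{proposition}[First order]\label{first}
Let $Z$ be regular. For $0\le y\le1/(4L)$, with left limits at pulse times,
\begin{gather*}
|f(t,y)-f_0(t)|\lesssim\Gamma W(t)\,(w(t)+y),\qquad\varpi(s_k)\lesssim\Gamma^2W(s_k)\,\eta^2,\\
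|P-P_0|\lesssim\Gamma\eps,\qquad|\lambda-S|\lesssim\Gamma Ww .
\end{gather*}
The implied constants do not depend on $\beta$.
\end{proposition}

\begin{proof}
Let $\bar Z$ interpolate $Z$ linearly on a grid of mesh $\eta$. Then $|Z-\bar Z|\le\eta':=C\Gamma\eta$ and $|\Delta\bar Z|\le C\Gamma\min(u,\sqrt{\eta u})$. Therefore $\int_0^t|\Delta\bar Z|u^{-3/2}\dd s\le CL\Gamma\eps$.

Consider the continuous processes $X^\pm=d\pm\eta'+B-A_0-\bar Z$. Subtract \eqref{V} for $A_0$ from \eqref{V} for $X^\pm$. By \eqref{ker} and \eqref{src}, for $y\le1/L$,
\[
|f^\pm(t,y)-f_0(t,y)|\le O(\Gamma\eps W(t))+CL\Gamma\eps\sup_{s\le t}f^\pm(s)+C\int_0^t\frac{|f^\pm-f_0|(s)}{\sqrt{t-s}}\dd s .
\]
Take first $y=0$. The ratio $f^\pm/W$ is bounded for each $N$, by Lemma \ref{drift}. We apply the singular Gronwall inequality and absorb the second term, using $L\Gamma\eps\to0$. This gives $|f^\pm(t,y)-f_0(t,y)|\lesssim\Gamma\eps W(t)$ for $y=0$, and then for all $y\le1/L$.

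We have $X^-\le X\le X^+$, and the differences are deterministic and at most $2\eta'$. So $q(t,\cdot)$ lies between translates of $q^-(t,\cdot)$ and $q^+(t,\cdot)$ by at most $2\eta'$. With \eqref{ref} and $2\eps y\le\eta+y^2$, we obtain
\begin{equation}\label{q}
|q(t,y)-2yf_0(t)|\lesssim\Gamma W(t)(\eta+y^2),\qquad y\le1/(2L).
\end{equation}
This holds just before and just after each pulse.

There is no pulse in $(t-\delta(t),t)$. Propagate \eqref{q} over this interval with Lemma \ref{drift}. By \eqref{mom} and \eqref{ref}, the error in $f(t,y)$ is $O(\Gamma W(\eta/\sqrt\delta+y+\sqrt\delta))$, and $\sqrt\delta\le\eps\le w$. If $t<\delta(t)$, we start at time $0$ and the bound is immediate.

By \eqref{q}, each atom of the law of $\tau$ is $O(\Gamma^2W\eta^2)$, and there are $O(K)$ atoms. With \eqref{w1}, this gives the bound on $P-P_0$. The remaining bounds follow from \eqref{haz}.
\end{proof}

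Let $s_*$ be the last pulse before $t$, let $z$ be its size, and put
\[
x_*=\frac z{\sqrt{t-s_*}},\qquad\omega=w(s_*),\qquad U(t)=\int_{(0,t)\setminus\{s_*\}}h(t,s)\dd Z(s).
\]
If there is no such pulse, take $z=x_*=0$. In this clock, \eqref{model} reads $\tilde\lambda=S\Psi(x_*)g(U)$ and $\tilde\varpi=\min(\frac12,S(z^+)^2)$.

\begin{proposition}[Second order]\label{second}
Let $Z$ be regular and $t\ge t_0$. Then $|U|\lesssim w_2$, and:
\begin{enumerate}
\item[(i)] if $\delta(t)\ge\eta^2$, then $\lambda=S\,\big(\Psi(x_*)+U+O(ww_2)\big)$;
\item[(ii)] if $\delta(t)\le\eta_1^2$, then $\lambda=S\,\Psi(x_*)\,(1+O(\omega))+O(N^{-100})$;
\item[(iii)] at a pulse $s_k\ge t_0$, $\varpi(s_k)=S(s_k)(z_k^+)^2\,(1+O(w(s_k)))$.
\end{enumerate}
\end{proposition}

\begin{proof}
\emph{Step 1: the linear term.} Let $f_1(t)=\int_{(0,t)}\kappa(t,s)\dd Z(s)$. By \eqref{kappa} and Fubini's theorem,
\[
f_1(t)=-\psi_t'(d-A_0(t))Z(t)+\int_0^t\psi_u'(\Delta A_0)\,\Delta Z\,f_0(s)\dd s+\K f_1(t).
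\]
We have $|\Delta Z|\le Cu$ for $u<\delta$, and \eqref{reg} for larger $u$. So the first two terms are $O(Ww)$. By \eqref{w2}, $|f_1|\lesssim Ww$, and by \eqref{w1}, $\int|f_1|\lesssim\eps$. Applying these bounds to $Z$ with its jump at $s_*$ removed gives $|U|\lesssim w_2$.

From \eqref{kappa}, $|\kappa(t,s)|\lesssim W(t)(t-s)^{-1/2}$, so the last term of \eqref{kappa} is $O(W)$. In the middle term, use \eqref{ref} and the estimate $|\psi_u'(a)-(2\pi)^{-1/2}u^{-3/2}|\le Cu^{-1/2}$ for $|a|\le Cu$. We find
\begin{equation}\label{hs}
h(t,s)=c_0(t-s)^{-1/2}+O(1)\qquad\text{for }t\ge t_0,\quad t-s\ge\eta^2 .
\end{equation}

\emph{Step 2: the remainder.} Let $e=f-f_0-f_1$. In this step $t$ may be smaller than $t_0$. We know that $|e|\lesssim Ww$. By \eqref{V},
\[
e-\K e=E_1+E_2+E_3+\sum_{s_k<t}V_k,
\]
where, with $\Theta_u(a,z)=\psi_u(a+z)-\psi_u(a)-z\psi_u'(a)$,
\begin{align*}
E_1&=\Theta_t(d-A_0(t),-Z(t)),\qquad E_2=\int_0^t\Theta_u(\Delta A_0,\Delta Z)f_0(s)\dd s,\\
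E_3&=\int_0^t\big[\psi_u(\Delta A)-\psi_u(\Delta A_0)\big](f-f_0)(s)\dd s,\\
V_k&=\int_0^{z_k^+}q(s_k-,y)\,\psi_{t-s_k}\big(z_k-y+A(t)-A(s_k)\big)\dd y .
\end{align*}
We estimate these terms when $\delta=\delta(t)\ge\eta^2$. Then $w\le1$, and errors $O(W\eta)$ are $O(Www_2)$. First, $E_1=O(W\eta)$ by \eqref{src}.

For $E_2$, \eqref{ker} gives
\[
|\Theta_u(a,z)|\le C\min(z^2u^{-2},|z|u^{-3/2}),\qquad|\nabla_{a,z}\Theta_u|\le C|z|u^{-2}.
\]
The range $u<\delta$ contributes $O(W\eta)$, and the range $u>\delta_2$ contributes $O(Ww_2^2)$. If $\delta<\eta$, there remains the range $\delta<u<\delta_2$. There $\Delta Z$ differs from $z$, and $\Delta A_0$ from $0$, by at most $Cu$. Replacing them by $z$ and $0$, and $f_0(s)$ by $f_0(t)$, costs $O(W\eta)$. Extending the range to infinity costs $O(Ww_2^2)$. Thus, for $\delta<\eta$,
\[
E_2=f_0(t)\int_\delta^\infty\Theta_u(0,z)\dd u+O(Www_2)=f_0(t)\big[\operatorname{erf}(x_*/\sqrt2)-c_0x_*\big]+O(Www_2).
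\]

In $E_3$, the bracket is at most $C|\Delta Z|u^{-3/2}$, and $|f-f_0|\lesssim Ww$. The range $u<\delta$ contributes $O(W\eta)$. For $\ell\ge\delta$, the mean of $w$ over $[t-2\ell,t-\ell]$ is $O(w_2(t))$. Indeed, this follows from \eqref{w1} if $\ell\ge\delta_2/4$, and otherwise $\delta(s)\ge\delta_2(t)/2$ on this interval. The range $\ell<u<2\ell$ therefore contributes $O(W(\eps+\eta/\sqrt\ell)\,w_2)$. Summing over $\ell=2^j\delta$ gives $E_3=O(Www_2)$.

By \eqref{q} and \eqref{ker}, $|V_k|\lesssim W\eta^2/(t-s_k)$. The pulses with $t-s_k\ge\delta_2$ thus contribute $O(Ww_2^2)$ in total. Only $s_*$ remains, and only when $\delta<\eta$. In its term, we replace the argument of $\psi_\delta$ by $z-y$, at a cost $O(W\eta w)$. For $y\le z^+$, Proposition \ref{first}, \eqref{q} and \eqref{ref} give
\[
|q(s_*-,y)-2yf_0(t)|\lesssim W\eta\min(1,\omega).
\]
Replacing $q$ by $2yf_0(t)$ then costs $O(Ww^3\min(1,\omega))$. This is $O(Www_2)$, because $\delta_2(t)\le\delta(t)+\delta(s_*)$ implies $\min(w,\omega)\le\sqrt2\,w_2$. What is left is
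\[
f_0(t)\int_0^{z^+}2y\,\psi_\delta(z-y)\dd y=f_0(t)\,\one_{z>0}\big[c_0x_*-\operatorname{erf}(x_*/\sqrt2)\big].
\]

Put $\Psi_2(x)=\Psi(x)-1-c_0x$, so that $|\Psi_2(x)|\le Cx^2$. The two main terms add up to $f_0\Psi_2(x_*)$. Hence
\[
e-\K e=f_0\Psi_2(x_*)+O(Www_2)\qquad\text{when }\delta\ge\eta^2 .
\]
This includes the case $\delta=\eta$, where $\Psi_2(x_*)=O(\eta)$. When $\delta<\eta^2$, we have $|e-\K e|\lesssim Ww$ by \eqref{w2}. So $|e-\K e|\lesssim W\min(w,w^2)$ at all times. The resolvent bound and \eqref{w2} now give
\[
e=f_0\Psi_2(x_*)+O(Www_2)\qquad\text{when }\delta\ge\eta^2 .
\]
In particular, $|e|\lesssim W\min(w,w^2)$ at all times.

\emph{Step 3: proof of (i).} By \eqref{w1} and the bound on the atoms, $P=P_0-\int_0^tf_1+O(\eta)$. For $t\ge t_0$ we have $f_0\ge cW$. Dividing $f$ by $P$ and using \eqref{h}, we get
\[
\lambda/S=1+\int_{(0,t)}h(t,s)\dd Z(s)+\Psi_2(x_*)+O(ww_2).
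\]
By \eqref{hs}, the integral is $U+c_0x_*+O(\eta)$. This proves (i).

\emph{Step 4: proof of (ii) and (iii).} Let $\delta\le\eta_1^2$. By Lemma \ref{drift},
\[
f(t)=\int_0^\infty q(s_*-,y+z)\,\psi_\delta(y)\,e^{\vartheta}\dd y,\qquad|\vartheta|\le C(y+\sqrt\delta).
\]
Since $\eps^2/\delta\ge N^{1/3}$, the range $y>\eps$ contributes less than $N^{-100}$. For $y\le\eps$, Proposition \ref{first} gives $q(s_*-,y+z)=2(y+z)^+f_0(t)(1+O(\omega))$. Moreover,
\[
\int_0^\infty2(y+z)^+\psi_\delta(y)\dd y=\Psi(z/\sqrt\delta).
\]
With $P=P_0(1+O(\eps))$, this proves (ii). Inserting the same estimate for $q$ in \eqref{haz} proves (iii).
\end{proof}

The bounds above lose powers of $L$. To control the feedback in the network, we need one estimate that does not.

\begin{lemma}\label{sup}
Let $\gamma\ge1$, and let $E>0$ satisfy $c\gamma E\le E'\le C\gamma E$, $E\le d/2$ and $E'\le1$. If $|Z|\le E$ on $[0,t]$, then $|P(t)-P_0(t)|\le C\gamma^{-1/2}E(t)$, with $C$ independent of $\gamma$.
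\end{lemma}

\begin{proof}
The process $X$ lies between the processes $d+B-A_0\pm E$. Their first passage densities $f^\pm$ are bounded by $C$, by Lemma \ref{drift}. We have $\Delta E\le CE(t)\min(1,\gamma u)$, so $\int_0^t\Delta E\,u^{-3/2}\dd s\le C\sqrt\gamma\,E(t)$. Subtracting the equations \eqref{V} and using the resolvent bound gives $|f^\pm-f_0|\le C\sqrt\gamma\,E$. Finally, $\int_0^tE\le CE(t)/\gamma$.
\end{proof}

\subsection{The network produces regular inputs}\label{s:reg}

We return to the original time and work under $\PP$. Let $\zeta(t)=L^3\eps\,e^{\gamma t}$, with a constant $\gamma$ to be chosen. We say that the inputs are \emph{regular up to time $t$} if, for every $i$ and on $[0,t]$:
\begin{enumerate}
\item[(a)] $|Z_i(s')-Z_i(s)|\le\Gamma(\sqrt{\eta|s'-s|}+\eta)$;
\item[(b)] at most $3L^2$ presynaptic spikes reach $i$ in any interval of length $\eta$;
\item[(c)] $|Z_i(s)|\le\zeta(s)$.
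\end{enumerate}
An integration by parts shows that, on each interspike interval up to $t$, the input $Z$ is then regular in the Brownian clock. It also satisfies the assumption of Lemma \ref{sup}, with $E(\theta(a))=C\zeta(\hat t+a)$. The weights $w,w_2$ of that interval are at most $C$ times the weights defined, in the original time, from all the pulses received by the neuron.

\begin{proposition}\label{regular}
For suitable $\beta$ and $\gamma$, the following holds with probability at least $1-1/N$. The inputs are regular up to time $T$, and for every $i$ the presynaptic neurons of $i$ fire at most $CK$ times in total. Moreover, the successive pulse times of each neuron satisfy
\begin{equation}\label{pairs}
\sum_k\min\Big(1,\frac{\eta^2}{s_k-s_{k-1}}\Big)\lesssim1 .
\end{equation}
\end{proposition}

\begin{proof}
\emph{Step 1: a renewal formula.} Consider the mean-field neuron $j$, with hazard $S_j\le C$. Let $R_j(u,\hat t;t)$ be its expected number of spikes in $(u,t]$, given that at time $u$ its last spike is $\hat t$. In the original time,
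\[
R_j(u,\hat t;t)=\frac1{P_0(u|\hat t)}\int_u^tf_0(s|\hat t)\big(1+R_j(s,s;t)\big)\dd s .
\]
Define the predictable process
\[
G_j(u;t)=\one_{u\le t}\big[1+R_j(u,u;t)-R_j(u,\hat t_j(u);t)\big].
\]
Between spikes, $\partial_uR_j=-S_jG_j$. At a spike, $M_j+R_j$ jumps by $G_j$. Hence, on every raster,
\begin{equation}\label{ren}
M_j(t)-\int_0^tr_j=\int_0^tG_j(u;t)\big(\mathrm{d}M_j(u)-S_j\dd u\big),\qquad S_j=S_j(u|\hat t_j(u)).
\end{equation}
Since $S_j$ is bounded, for $s\le t$ we have
\begin{equation}\label{G}
|G_j(u;t)-G_j(u;s)|\le C\big(\one_{s<u\le t}+(t-s)\one_{u\le s}\big).
\end{equation}

Moreover, $G_j(\cdot;t)$ is bounded and $C$-Lipschitz on each interspike interval in $[0,t]$. It suffices to check that $f_0(s|\hat t)$, extended by zero for $s\le\hat t$, is $C$-Lipschitz in $\hat t$. To see this, write \eqref{V} for $e^t(1-v)$ in the clock $\sigma^2e^{2t}/2$, which is common to all reset times. The operator $\K$ then does not depend on $\hat t$. The source term is $C$-Lipschitz in $\hat t$, because the reset lies at a positive distance from the threshold. The resolvent bound gives the claim.

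\emph{Step 2: concentration.} Let $\chi_j$ be predictable with $|\chi_j|\le1$. Simultaneous spikes are conditionally independent. So $\exp(\sum_j\int\chi_j\dd M_j-\sum_j\int(e^{\chi_j}-1)\dd\Lambda_j)$ is a supermartingale. By the maximal inequality, with probability at least $1-2e^{-L^2}$,
\begin{equation}\label{conc}
\Big|\sum_j\int_0^t\chi_j\dd(M_j-\Lambda_j)\Big|\le\sum_j\int_0^t\chi_j^2\dd\Lambda_j+L^2\qquad\text{for all }t\le T .
\end{equation}
Take a time grid of mesh $\eta$. For each $i$, we use the following integrands:
\begin{enumerate}
\item[(1)] $\one_{J_{ij}\ne0}\one_{\mathcal J}(u)$, where $\mathcal J$ is a grid cell or $[0,T]$;
\item[(2)] $c\,J_{ij}\,(G_j(u;s')-G_j(u;s))/\sqrt{\eta(s'-s)}$, for grid points $s<s'$;
\item[(3)] $\one_{J_{ij}\ne0}\min(1,\eta^2/(u-u^-))$, where $u^-$ is the last spike time in $(0,u)$ of a presynaptic neuron of $i$; this integrand is zero if there is none.
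\end{enumerate}
There are at most $CN^3$ integrands. So \eqref{conc} holds for all of them on an event $\Omega_0$ of probability at least $1-1/N$. From now on we work on $\Omega_0$.

\emph{Step 3: induction.} Since $Z_i=0$ on $[0,D]$, the inputs are regular up to $D$. Suppose that they are regular up to $t$. We show that they are regular up to $\min(t+D,T)$, with the same constants.

By Proposition \ref{first} and \eqref{w1}, there is $p_0\ge0$, independent of $\beta$ and $\gamma$, such that for large $N$ and intervals $\mathcal J\subset[0,t]$,
\begin{equation}\label{Lam}
\begin{gathered}
|\Lambda_j-S_j\dd u|(\mathcal J)\le L^{p_0}\Gamma\eps\max(|\mathcal J|,\eta),\\
\Lambda_j(\mathcal J)\le C\max(|\mathcal J|,\eta),\qquad\Lambda_j(\mathcal J)\lesssim|\mathcal J|+\eta^2 .
\end{gathered}
\end{equation}
With the integrands (1), the presynaptic neurons of $i$ fire at most $C+L^2$ times in each grid cell up to $t$, and at most $CK$ times in total. This proves (b) up to $t+D$. It also shows that $Z_i(\cdot+D)$ varies by at most $CL^2\eta$ within a cell.

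By \eqref{ren}, $Z_i(s+D)=Y_i(s)+Y_i'(s)$, where
\[
Y_i(s)=\sum_jJ_{ij}\int G_j(u;s)\dd(M_j-\Lambda_j),\qquad Y_i'(s)=\sum_jJ_{ij}\int G_j(u;s)\,(\mathrm{d}\Lambda_j-S_j\dd u).
\]
Let $s<s'\le t$ be grid points. By \eqref{G} and \eqref{Lam}, the integrands (2) satisfy $\sum_j\int\chi_j^2\dd\Lambda_j\le C$. Using \eqref{conc} for $Y_i$, and \eqref{Lam} for $Y_i'$, we get
\begin{equation}\label{Y}
|Y_i(s')-Y_i(s)|\le CL^2\sqrt{\eta(s'-s)},\qquad|Y_i'(s')-Y_i'(s)|\le CL^{p_0}\Gamma\eps\,(s'-s).
\end{equation}

On an interspike interval starting at $\hat t$, the mass of $\Lambda_j-S_j\dd u$ on $(\hat t,u]$ is $\log P_0(u)-\log P(u)$, up to an error $C\sum\varpi_j^2=O(\eta^3)$. By Lemma \ref{sup}, it is at most $C\gamma^{-1/2}\zeta(u)$ in absolute value. Integrate by parts against $G_j$ on each interspike interval. This gives
\begin{equation}\label{Y2}
|Y_i'(s)|\le C\gamma^{-1/2}\zeta(s)\sum_j|J_{ij}|\,(M_j(s)+1)\le C\gamma^{-1/2}\zeta(s),
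\end{equation}
where $C$ depends on neither $\gamma$ nor $\beta$. Choose $\gamma$ so that the right side is at most $\zeta(s)/2$. Since $|Y_i|\le CL^2\eps$ on the grid, (c) holds up to $t+D$ for large $N$.

Now take $\beta=p_0+4$. The geometric mean of the bounds \eqref{Y} and \eqref{Y2} gives
\[
|Y_i'(s')-Y_i'(s)|\le C\sqrt{L^{p_0+3}\,\Gamma}\,\sqrt{\eta(s'-s)}=C\,\Gamma L^{-1/2}\sqrt{\eta(s'-s)} .
\]
Together with the bound on $Y_i$ and the variation within cells, this proves (a) up to $t+D$ for large $N$. The induction is complete, and no constant depends on the number of its steps.

\emph{Step 4: close pulses.} Let $\chi_j$ be the integrand (3). By \eqref{conc}, the left side of \eqref{pairs} is at most $2\sum_j\int\chi_j\dd\Lambda_j+L^2$. The last bound in \eqref{Lam}, used on dyadic intervals, shows that each presynaptic spike contributes $O(\eta^2)$ to $\int\chi_j\dd\Lambda_j$. There are at most $CK$ such spikes and $K$ relevant indices $j$. This proves \eqref{pairs}.
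\end{proof}

\subsection{Proof of Theorem \ref{main}}

We bound the functional $H$ of the pair $(\PP,\QQ)$ on $\Omega_0$. It is invariant under the change of clock, so Section \ref{s:one} applies on each interspike interval. Fix a neuron, and put $\omega_k=w(s_k)$.

At ages below $t_0$ in the Brownian clock, Proposition \ref{first} gives $\lambda+\tilde\lambda\lesssim N^{-50}(1+w)$ and $\varpi+\tilde\varpi\lesssim N^{-50}\eta^2$. The total contribution of these ages is $O(N^{-50})$. At larger ages there are three kinds of terms.

\emph{Times with $\delta\ge\eta_1^2$.} Here $|x_*|\le1$, so $\tilde\lambda\ge cS$. We have $\Psi(x_*)-1=O(w)$, $U=O(w_2)$ and $|g(U)-1-U|\le CU^2$. Proposition \ref{second}(i) therefore gives $\lambda-\tilde\lambda=O(Sww_2)$, and
\[
\big(\sqrt\lambda-\sqrt{\tilde\lambda}\big)^2\le\frac{(\lambda-\tilde\lambda)^2}{\tilde\lambda}\lesssim w^2w_2^2 .
\]
Where $\delta=\eta$, the right side is $\eta^2$. After the pulse $s_k$, while $\eta_1^2\le\delta<\eta$, we have $w_2\le\min(1,\omega_k)$ and $\int w^2\lesssim\eta^2$. These times contribute $O(\eta^2\min(1,\omega_k^2))$.

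\emph{Times with $\delta<\eta_1^2$ after the pulse $s_k$.} Here $\lambda$, $\tilde\lambda$ and $\Psi(x_*)$ are $O(w)$, and $\int w\lesssim\eta^2$. So the contribution is $O(\eta^2)$. Since $w_2\le\omega_k$, we also have $\tilde\lambda=S\Psi(x_*)(1+O(\omega_k))$ and $\tilde\lambda\ge S\Psi(x_*)/2$. By Proposition \ref{second}(ii), the integrand is then $O(\Psi(x_*)\omega_k^2+N^{-100})$. The contribution is again $O(\eta^2\min(1,\omega_k^2))$.

\emph{The pulse $s_k$ itself.} Both probabilities are $O(\eta^2)$. By Proposition \ref{second}(iii), the contribution is $O(\eta^2\min(1,\omega_k^2))$.

Now $\min(1,\omega_k^2)\le C\eta+C\min(1,\eta^2/(s_k-s_{k-1}))$, and there are at most $CK$ pulses. By \eqref{pairs}, each neuron contributes $O(\eta^2)$ in total. Hence $H\lesssim N\eta^2$ on $\Omega_0$. Lemma \ref{hell} gives $\|\PP-\QQ\|_\TV\lesssim1/N+\sqrt N\eta$, which proves the theorem. \qed

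\section{The limits of the link}\label{s:low}

In this section we fix $0<D<T$, a constant stimulus $I$ and a number $b_0\ne0$. All initial ages are zero.

\begin{theorem}\label{lower}
\begin{enumerate}
\item[(i)] Let $J_{ij}=b_0/N$ for all $i,j$. Let $\PP'$ be any escape-rate network with the following property on rasters having at most $N\log N$ spikes: each $\lambda_i'$ varies by at most $N^{-1/2}$ over every interval of length at most $N^{-3/2}$ that contains no pulse and no spike of $i$. Then $\|\PP-\PP'\|_\TV\to1$ as $N\to\infty$.
\item[(ii)] Let $b_0>0$, and let the network consist of $N/K$ disjoint all-to-all groups of size $K$, with weights $b_0/K$. If $K\to\infty$ and $\sqrt N/K\to\infty$, then $\|\PP-\QQ\|_\TV\to1$.
\end{enumerate}
\end{theorem}

\begin{remark}
By \eqref{ref}, part (i) applies to independent neurons with the mean-field hazard, although these have the rates $r_i$ of \eqref{AS}. It also applies to non-explosive Hawkes networks with intensities
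\[
F\Big(t,\;t-\hat t_i,\;\frac1N\sum_j\int k(t-D-u)\dd M_j(u)\Big),
\]
where $F$ is a fixed $\frac12$-H\"older function and $k$ is a fixed causal kernel, Lipschitz on $(0,\infty)$.
\end{remark}

\begin{proof}
Shortening the horizon decreases the distance, so we may assume $T\le2D$. Consider first an all-to-all network, with $K=N$. Every pulse comes from a spike emitted before $T-D\le D$. Until then, the neurons are independent and identically distributed renewal processes with bounded hazard. So each pulse has size $b_0/N$, and with probability tending to one there are at least $cN$ pulses before $T-\eta$.

Let $\mathcal A$ be the set of neurons that do not fire in $[0,T]$. With probability tending to one, at least $cN$ neurons have not fired by time $D$. Given the raster up to $D$, they evolve independently until $T$. If the input is regular, each survives with probability at least $c$, by Proposition \ref{first}. Thus $|\mathcal A|\ge cN$ with probability tending to one. For $i\in\mathcal A$ and $t\ge D$, we have $c\le S_i\le C$. We work on these events and on $\Omega_0$, where the raster has at most $CN$ spikes.

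(i) By \eqref{pairs}, only $O(N^{0.9})$ pulses have another pulse within $N^{-1.1}$. Let $s\le T-\eta$ be one of the at least $cN$ others, and let $i\in\mathcal A$. For $N^{-1.9}\le u\le N^{-1.5}$, Proposition \ref{second}(i) and \eqref{ref} give
\[
\lambda_i(s+u)=S_i(s|0)\,\Psi\Big(\frac{b_0}{N\sqrt{\theta(u)}}\Big)+O(N^{-0.45}).
\]
The argument of $\Psi$ tends to zero and is at least $cN^{-1/4}$ in absolute value. Since $\Psi'(0)=c_0>0$, for $2u\le N^{-1.5}$ we obtain
\[
|\lambda_i(s+u)-\lambda_i(s+2u)|\ge\frac c{N\sqrt u}.
\]
The same difference for $\lambda_i'$ is at most $N^{-1/2}$, which is much smaller. As $c\le\lambda_i\le C$ on this window, the values of $(\sqrt{\lambda_i}-\sqrt{\lambda_i'})^2$ at $s+u$ and $s+2u$ add up to at least $c/(N^2u)$. Integrating in $u$, the pair $(i,s)$ contributes at least $cN^{-2}\log N$ to $H$. There are at least $cN^2$ such pairs. So $H\ge c\log N$ with probability tending to one, and Lemma \ref{hell} concludes.

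(ii) Under $\PP$, the contributions of the groups to $H$ are independent and identically distributed. We show that each is at least $c/K$ with probability at least $c$. Since there are $N/K$ groups and $N/K^2\to\infty$, it follows that $H\to\infty$ in probability. Lemma \ref{hell} then concludes.

Consider one group, and apply the previous results to it with $N=K$. Fix a small $\alpha>0$. Count the pairs of neurons whose first spikes occur before $T-D$ and within $\alpha\eta^2$ of each other. The mean of this number tends to a positive constant, and its second moment is bounded. So such a pair exists with probability at least $c$. Because the hazards are bounded, the probability that some such pair has a third spike within $2\eta^{1.1}$ is at most $C\eta^{0.1}$. Thus, with probability at least $c$, there are two consecutive pulses $s_1<s_2$ with $s_2-s_1\le\alpha\eta^2$ and no pulse in $(s_1-\eta^{1.1},s_1)$.

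Take $i\in\mathcal A$ and use its Brownian clock. Both pulses have size $z(1+o(1))$, with $z\ge c\eta$, and their distance is at most $C\alpha z^2$. By Proposition \ref{first}, the density just after the first pulse is $2f_0\,(y+z)(1+o(1))$ for $0<y\le z$. If $\alpha$ is small, a path starting in $[z/20,19z/20]$ survives until $s_2$ and is absorbed by the second pulse with probability at least $0.9$. Since
\[
0.9\int_{z/20}^{19z/20}2(y+z)\dd y=2.43\,z^2,
\]
we get $\varpi_i(s_2)\ge2Sz^2$ for large $K$. On the other hand, $\tilde\varpi_i(s_2)=Sz^2(1+o(1))$. Each $i\in\mathcal A$ therefore contributes at least $c\eta^2$ to $H$, and the group contributes at least $c/K$.
\end{proof}

\section{Conclusions and perspectives}

The question raised in \cite{DHT} for interconnected neurons has a positive answer for dense networks with weights of order $1/K$ and a fixed observation time. Once the in-degree exceeds $\sqrt N$ by a large enough power of $\log N$, diffusive noise can be replaced by a noisy threshold without any asymptotically detectable change in the raster. The escape-rate network is explicit, and its likelihood can be evaluated from the mean-field AS system and one linear kernel per neuron.

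The result also identifies what such a model has to contain. The mean-field hazard is not enough, and neither is a smooth coupling filter. The diffusive origin of the noise survives in the singular response to each pulse, which \eqref{model} captures through $h$, $\Psi$ and the triggered spikes.

Several cases remain open. Our constants are uniform in the delay under (A), but we have not treated a zero delay, for which a rule for cascades is needed. We have not considered horizons growing with $N$, nor the balanced scaling $J_{ij}\sim K^{-1/2}$, in which the input fluctuations are no longer small. Finally, Theorem \ref{lower}(ii) concerns the model \eqref{model} only. Its proof shows that the joint effect of two nearly coincident pulses becomes visible below $K\approx\sqrt N$. It is natural to ask whether adding such higher-order terms extends the equivalence to every polynomial in-degree.

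\begin{thebibliography}{99}
\small

\bibitem{BCFA} N. Brunel, F. S. Chance, N. Fourcaud, L. F. Abbott. Effects of synaptic noise and filtering on the frequency response of spiking neurons. \emph{Phys. Rev. Lett.} 86, 2186--2189 (2001).

\bibitem{Che} J. Chevallier. Mean-field limit of generalized Hawkes processes. \emph{Stochastic Process. Appl.} 127, 3870--3912 (2017).

\bibitem{CG} A. V. Chizhov, L. J. Graham. Population model of hippocampal pyramidal neurons, linking a refractory density approach to conductance-based neurons. \emph{Phys. Rev. E} 75, 011924 (2007).

\bibitem{DIRT} F. Delarue, J. Inglis, S. Rubenthaler, E. Tanr\'e. Particle systems with a singular mean-field self-excitation. Application to neuronal networks. \emph{Stochastic Process. Appl.} 125, 2451--2492 (2015).

\bibitem{DHT} G. Dumont, J. Henry, C. O. Tarniceriu. Noisy threshold in neuronal models: connections with the noisy leaky integrate-and-fire model. \emph{J. Math. Biol.} 73, 1413--1436 (2016).

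\bibitem{DHT2} G. Dumont, J. Henry, C. O. Tarniceriu. A theoretical connection between the noisy leaky integrate-and-fire and the escape rate models: the non-autonomous case. arXiv:1702.01391.

\bibitem{GK} W. Gerstner, W. Kistler. \emph{Spiking Neuron Models}. Cambridge University Press (2002).

\bibitem{Gry} D. Grytskyy, T. Tetzlaff, M. Diesmann, M. Helias. A unified view on weakly correlated recurrent networks. \emph{Front. Comput. Neurosci.} 7, 131 (2013).

\bibitem{HPRS} B. Hambly, A. Petronilia, C. Reisinger, A. S{\o}jmark. A stochastic Fokker--Planck equation for the mean-field limit of a population of noisy integrate-and-fire neurons. arXiv:2607.11685.

\bibitem{Hel} M. Helias, M. Deger, S. Rotter, M. Diesmann. Instantaneous non-linear processing by pulse-coupled threshold units. \emph{PLoS Comput. Biol.} 6, e1000929 (2010).

\bibitem{IT} J. Inglis, D. Talay. Mean-field limit of a stochastic particle system smoothly interacting through threshold hitting-times and applications to neural networks with dendritic component. \emph{SIAM J. Math. Anal.} 47, 3884--3916 (2015).

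\bibitem{KLS} Yu. M. Kabanov, R. Sh. Liptser, A. N. Shiryaev. On the variation distance for probability measures defined on a filtered space. \emph{Probab. Theory Related Fields} 71, 19--35 (1986).

\bibitem{Lad} J. Ladenbauer, S. McKenzie, D. F. English, O. Hagens, S. Ostojic. Inferring and validating mechanistic models of neural microcircuits based on spike-train data. \emph{Nat. Commun.} 10, 4933 (2019).

\bibitem{LDL} B. Lindner, B. Doiron, A. Longtin. Theory of oscillatory firing induced by spatially correlated noise and delayed inhibitory feedback. \emph{Phys. Rev. E} 72, 061919 (2005).

\bibitem{Per} V. Pernice, B. Staude, S. Cardanobile, S. Rotter. Recurrent interactions in spiking networks with arbitrary topology. \emph{Phys. Rev. E} 85, 031916 (2012).

\bibitem{Pes} G. Peskir. On integral equations arising in the first-passage problem for Brownian motion. \emph{J. Integral Equations Appl.} 14, 397--423 (2002).

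\bibitem{Pillow} J. W. Pillow et al. Spatio-temporal correlations and visual signalling in a complete neuronal population. \emph{Nature} 454, 995--999 (2008).

\bibitem{PG} H. E. Plesser, W. Gerstner. Noise in integrate-and-fire neurons: from stochastic input to escape rates. \emph{Neural Comput.} 12, 367--384 (2000).

\bibitem{Sch} T. Schwalger. Mapping input noise to escape noise in integrate-and-fire neurons: a level-crossing approach. arXiv:2109.07416.

\bibitem{Trou} J. Trousdale, Y. Hu, E. Shea-Brown, K. Josi\'c. Impact of network structure and cellular response on spike time correlations. \emph{PLoS Comput. Biol.} 8, e1002408 (2012).

\end{thebibliography}

\end{document}
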